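\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathsf{N}}
\newcommand{\LN}{\mathring{\mathsf{N}}}
\newcommand{\Lf}{\mathring{f}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\ZM}{Z_{\mathrm{B},M}}
\newcommand{\ZS}{Z_{\mathrm{B,SPA}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{A Short Proof of the Graph-Cover Theorem for Double-Edge Factor Graphs with Small Loop Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition function of a double-edge factor graph is a sum of complex terms. Huang and Vontobel showed that the $M$-th root of its average over all $M$-covers converges to the Bethe partition function, provided that the latter exceeds two thirds of the product of the $\ell_1$-norms of the local functions after a loop-calculus transform.

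We give a short, self-contained proof of this theorem. We count the nonzero copies of each function node separately. The main estimate then concerns one node at a time and follows from a one-line inequality for binomial coefficients.

With one further argument, the same estimate gives the conclusion under a weaker condition: at each node, the all-zero entry of the transformed local function exceeds the sum of the magnitudes of the other entries. The conjecture for arbitrary double-edge factor graphs is not settled here.
\end{abstract}

\section{Introduction}

Many quantities in coding theory and statistical mechanics are partition functions of factor graphs. A fixed point of the sum-product algorithm (SPA) yields an estimate of such a quantity, the Bethe approximation~\cite{KFL,YFW}. Cao and Vontobel~\cite{CV} carried this estimate over to double-edge normal factor graphs (DE-NFGs). These graphs have complex-valued local functions and include the norm networks of tensor-network states~\cite{AA}.

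Loop calculus and finite graph covers both explain what the Bethe approximation computes.
\begin{itemize}
\item Chertkov and Chernyak~\cite{CC06,CC07} changed the basis on every edge so that the Bethe approximation becomes the weight of the all-zero configuration. All other contributions come from subgraphs without leaves. See also~\cite{FV,Mori15}.
\item For nonnegative local functions, Vontobel~\cite{V13} identified the Bethe partition function with $\limsup_{M\to\infty}\ZM$. Here $\ZM$ is the $M$-th root of the average partition function of an $M$-cover.
\item In the same setting, and under nondegeneracy assumptions, Mori and Tanaka~\cite{MT} expressed the constant factor in the asymptotics of this average by the edge zeta function. Mori~\cite[Section~5.1]{Mori13} related this to the expected numbers of loops in a random cover.
\end{itemize}

Vontobel's argument does not allow for cancellation between terms. Nevertheless, Huang and Vontobel~\cite[Section~VII]{HV} proved that $\ZM(\N)$ converges to the SPA-based Bethe partition function $\ZS^*(\N)$ of a DE-NFG $\N$ whenever
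\begin{equation}\label{eq:HV}
\ZS^*(\N)>\frac23\cdot\prod_f\sum_{\bm z}\bigl|\Lf(\bm z)\bigr|.
\end{equation}
The functions $\Lf$ are the local functions after the loop-calculus transform (LCT) at a maximizing fixed point. Earlier versions of their work are~\cite{HV20,Huang}, and we know of no other proof of the theorem. The following example shows the cancellation that we use.

\begin{example}\label{ex:cycle}
Take a cycle with $r$ nodes and edge alphabets $\{0,1\}$, and let every local function be the matrix $\operatorname{diag}(1,a)$. A contributing configuration of an $M$-cover has the symbol $1$ at the same number $k$ of copies of every node. These copies can be chosen in $\binom Mk^{r}$ ways. A random cover joins the chosen copies to one another with probability $\binom Mk^{-r}$. The average partition function is therefore $\sum_{k=0}^M a^{rk}$.
\end{example}

\subsection{Main Contributions}

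We prove the theorem of Huang and Vontobel in full (Theorem~\ref{thm:main}) by showing that, after the LCT, the probability offsets the number of choices on every graph. Suppose that a contributing configuration is nonzero at $k_f$ copies of node $f$ and on $n_e$ copies of edge $e$. There are two ingredients.
\begin{enumerate}
\item \textbf{A bound at one node:} The absence of leaves gives $\prod_{e\in\partial f}\binom M{n_e}\ge\binom M{k_f}^2$.
\item \textbf{Double counting:} Every edge has two endpoints, and so $\prod_e\binom M{n_e}\ge\prod_f\binom M{k_f}$.
\end{enumerate}
What remains is a geometric series. The resulting bound factors over the nodes, which also lets us replace~\eqref{eq:HV} by a separate condition at each node (Proposition~\ref{prop:local}). That extension is not needed for the theorem.

\textbf{Comparison with related work:} The plan of applying the LCT, isolating the all-zero term, and reducing the rest to a geometric series by cancelling binomial coefficients is due to~\cite{HV}. The proof there~\cite[Section~VI, Appendices~G and~H]{HV} builds a factor graph for the average cover and describes its edges by type classes. It then groups the $m$-th copies of all nodes into a layer, splits each layer into two parts, and symmetrizes over the layers. Its central bound treats all edges together, through a case analysis on the type classes and a choice of auxiliary integers. The two ingredients above replace all of these steps.

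The LCT properties that we need are known~\cite{CC06,CC07,FV,HV}, and we reprove them. Counting subgraphs of a random cover by comparing vertex and edge factors is also standard; see~\cite{LP}, and see~\cite[Proposition~3.1]{NS} for a related non-asymptotic estimate for cycles. The idea behind Proposition~\ref{prop:local}, that only cycles survive as $M\to\infty$, appears in~\cite{MT,Mori13}.

\subsection{Basic Notations and Definitions}

We write $[M]\defeq\{1,\dots,M\}$ and use the convention $0^0=1$. The Hamming weight of a vector is its number of nonzero entries. Sums and products indexed by $f$ or $e$ alone run over all nodes or all edges.

Sections~\ref{sec:denfg} and~\ref{sec:covers} define DE-NFGs and their covers, and Section~\ref{sec:lct} treats the LCT. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:end} concludes. The appendices check the explicit LCT of~\cite{HV} and prove the extension.

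\section{Double-Edge Normal Factor Graphs (DE-NFGs)}\label{sec:denfg}

\begin{definition}
A normal factor graph (NFG) $\N$ is based on a finite graph $(\mathcal F,\mathcal E)$, possibly with parallel edges. We write $e=(f_i,f_j)$, $i<j$, for an edge with endpoints $f_i$ and $f_j$, and $\partial f$ for the set of edges at $f$. Each edge has a finite alphabet $\tX_e$ with a distinguished symbol $0$. Each node has a local function $f:\tX_{\partial f}\to\mathbb C$, where $\tX_{\partial f}\defeq\prod_{e\in\partial f}\tX_e$. The partition function is
\[
Z(\N)\defeq\sum_{\bm x\in\prod_e\tX_e}\ \prod_f f(\bm x_{\partial f}).
\]
The NFG is a (strict-sense) DE-NFG if $\tX_e=\mathcal X_e\times\mathcal X_e$ and every local function has a positive-semidefinite (PSD) Choi matrix. This is the matrix of its values, with rows indexed by the first components of the arguments and columns by the second components. The distinguished symbol $(0,0)$ is still written as $0$.
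\end{definition}

A DE-NFG satisfies $Z(\N)\ge0$. Indeed, each factor, viewed as a function of all edge variables, has a PSD Choi matrix. So does the product of the factors, by Schur's product theorem, and $Z(\N)$ is the sum of the entries of that matrix.

\begin{definition}
An SPA fixed point $\bm\mu$ of a DE-NFG is a family of messages $\mu_{e,f}:\tX_e\to\mathbb C$, $e\in\partial f$, with nonzero PSD Choi matrices, such that
\begin{equation}\label{eq:spa}
\sum_{\bm x_{\partial f\setminus e}}f(\bm x_{\partial f})\prod_{e'\in\partial f\setminus e}\mu_{e',f}(x_{e'})=\kappa_{e,f'}\cdot\mu_{e,f'}(x_e)
\end{equation}
for some constants $\kappa_{e,f'}>0$. Here and below, $f'$ is the endpoint of $e$ other than $f$. Put
\[
Z_f\defeq\sum_{\bm x_{\partial f}}f(\bm x_{\partial f})\prod_{e\in\partial f}\mu_{e,f}(x_e),\qquad
Z_e\defeq\sum_{x_e}\mu_{e,f}(x_e)\,\mu_{e,f'}(x_e),\qquad
\ZS(\N,\bm\mu)\defeq\frac{\prod_fZ_f}{\prod_eZ_e}.
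\]
The last quantity is defined when all $Z_e>0$ and does not depend on the scaling of the messages. Its maximum over the fixed points is $\ZS^*(\N)$.
\end{definition}

From now on, $\bm\mu$ is a fixed point for which all $Z_f$ and $Z_e$ are positive. It is a standing assumption of~\cite{HV} that such a fixed point attains $\ZS^*(\N)$.

\section{Finite Graph Covers}\label{sec:covers}

\begin{definition}
Let $\bm\sigma=(\sigma_e)_e$ be a family of permutations of $[M]$. The $M$-cover $\N_{\bm\sigma}$ of an NFG $\N$ has nodes $(f,m)\in\mathcal F\times[M]$, where $(f,m)$ carries the local function $f$. For every $e=(f_i,f_j)$ and $m\in[M]$, a copy of $e$ joins $(f_i,m)$ to $(f_j,\sigma_e(m))$. With the $\sigma_e$ independent and uniformly distributed, the degree-$M$ Bethe partition function is
\[
\ZM(\N)\defeq\bigl(\mathbb E\,Z(\N_{\bm\sigma})\bigr)^{1/M},
\]
provided that the expectation is nonnegative.
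\end{definition}

The proviso holds for a DE-NFG, because its covers are DE-NFGs.

\section{Loop-Calculus Transform (LCT)}\label{sec:lct}

\begin{definition}\label{def:lct}
For all $f$ and $e\in\partial f$, let $A_{e,f}$ be a square matrix indexed by $\tX_e$ such that
\begin{equation}\label{eq:lct}
A_{e,f}\,A_{e,f'}^{\T}=I,\qquad A_{e,f}(\,\cdot\,,0)=\zeta_{e,f}\cdot\mu_{e,f}
\end{equation}
for some $\zeta_{e,f}>0$. The corresponding LCT of $\N$ at $\bm\mu$ is the NFG $\LN$ on the same graph with local functions
\[
\Lf(\bm z)\defeq\sum_{\bm x_{\partial f}}f(\bm x_{\partial f})\prod_{e\in\partial f}A_{e,f}(x_e,z_e),\qquad \bm z\in\tX_{\partial f}.
\]
\end{definition}

Any matrices satisfying~\eqref{eq:lct} may be used. These include the explicit matrices of~\cite{HV}; see Appendix~\ref{app:lct}.

\begin{proposition}\label{prop:lct}
The LCT has the following properties.
\begin{enumerate}
\item $Z(\LN_{\bm\sigma})=Z(\N_{\bm\sigma})$ for every $\bm\sigma$. In particular, $\ZM(\LN)=\ZM(\N)$.
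\item $\Lf(\bm0)>0$ for every $f$, and $\prod_f\Lf(\bm0)=\ZS(\N,\bm\mu)$.
\item $\Lf(\bm z)=0$ if $\bm z$ has Hamming weight one.
\end{enumerate}
\end{proposition}

\begin{proof}
Insert the definition of $\Lf$ into $Z(\LN_{\bm\sigma})$. Summing over the symbol on a copy of $e$ produces the matrix $A_{e,f}A_{e,f'}^{\T}=I$. This proves the first property.

The matrices are square, and so $A_{e,f'}^{\T}A_{e,f}=I$ as well. The $(0,0)$ entry of this identity reads $\zeta_{e,f}\zeta_{e,f'}Z_e=1$. Together with $\Lf(\bm0)=Z_f\prod_{e\in\partial f}\zeta_{e,f}$, this gives the second property.

If $z_e$ is the only nonzero entry of $\bm z$, then~\eqref{eq:spa} shows that $\Lf(\bm z)$ is a multiple of $\sum_{x_e}A_{e,f'}(x_e,0)A_{e,f}(x_e,z_e)$. This is the $(0,z_e)$ entry of $A_{e,f'}^{\T}A_{e,f}=I$, which is zero.
\end{proof}

\section{The Graph-Cover Theorem for Special DE-NFGs}\label{sec:main}

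Following~\cite{HV}, define the relative loop weight of a node and the normalized cover average by
\[
L_f\defeq\sum_{\bm z\ne\bm0}\frac{|\Lf(\bm z)|}{\Lf(\bm0)},\qquad
R_M\defeq\left(\frac{\ZM(\N)}{\ZS(\N,\bm\mu)}\right)^{\!M}.
\]

\begin{theorem}\label{thm:main}
Let $\N$ be a DE-NFG, let $\bm\mu$ be an SPA fixed point with all $Z_f,Z_e>0$, and let $\LN$ be an LCT at $\bm\mu$. If $s\defeq\sum_fL_f<1/2$, then $|R_M-1|\le s/(1-s)<1$ for all $M$, and
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}\ZM(\N)=\lim_{M\to\infty}\ZM(\LN)=\ZS(\N,\bm\mu).
\end{equation}
In particular, if $\bm\mu$ attains $\ZS^*(\N)$ and~\eqref{eq:HV} holds, then both limits equal $\ZS^*(\N)$.
\end{theorem}

The last sentence is the theorem of Huang and Vontobel. The proof uses one elementary inequality.

\begin{lemma}\label{lem:binom}
For integers $0\le n\le k\le M$ with $k\ge1$, we have $\binom Mn\ge\binom Mk^{n/k}$.
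\end{lemma}

\begin{proof}
The number $\log\binom Mn$ is the sum of the first $n$ terms of the decreasing sequence $\log\frac{M+1-i}{i}$, $i\in[M]$, so it is at least $n/k$ times the sum of the first $k$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm y$ assign a local configuration $\bm y_{f,m}=(y_{e,f,m})_{e\in\partial f}\in\tX_{\partial f}$ to every node $(f,m)$. Its weight, and the probability that it is a configuration of the random cover, are
\[
w(\bm y)\defeq\prod_{f,m}\frac{\Lf(\bm y_{f,m})}{\Lf(\bm0)},\qquad
p(\bm y)\defeq\Pr\bigl(y_{e,f_i,m}=y_{e,f_j,\sigma_e(m)}\text{ for all }e=(f_i,f_j)\text{ and }m\bigr).
\]
By Proposition~\ref{prop:lct}, we have $R_M=\sum_{\bm y}w(\bm y)p(\bm y)$.

Fix $\bm y$ with $w(\bm y)p(\bm y)\ne0$. Let $k_f$ be the number of $m$ with $\bm y_{f,m}\ne\bm0$, and let $n_e$ be the number of $m$ with $y_{e,f,m}\ne0$. Since $p(\bm y)>0$, both endpoints $f$ of $e$ give the same $n_e$.

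For $e\in\partial f$ we have $n_e\le k_f$. Since $w(\bm y)\ne0$, no $\bm y_{f,m}$ has Hamming weight one, and so $\sum_{e\in\partial f}n_e\ge2k_f$. Lemma~\ref{lem:binom} now gives
\begin{equation}\label{eq:node}
\prod_{e\in\partial f}\binom M{n_e}\ge\binom M{k_f}^{2},
\end{equation}
the case $k_f=0$ being trivial. Multiply~\eqref{eq:node} over all $f$. Every edge then occurs twice on the left, so $\prod_e\binom M{n_e}\ge\prod_f\binom M{k_f}$. The event defining $p(\bm y)$ requires each $\sigma_e$ to map a given $n_e$-element set onto another given $n_e$-element set. Hence
\[
p(\bm y)\le\prod_e\binom M{n_e}^{-1}\le\prod_f\binom M{k_f}^{-1}.
\]

The sum of $|w(\bm y)|$ over all $\bm y$ with prescribed counts $\bm k=(k_f)_f$ is $\prod_f\binom M{k_f}L_f^{k_f}$: at each node, choose the nonzero copies and then their values. The binomial coefficients cancel, leaving
\begin{equation}\label{eq:key}
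\sum_{\bm y\text{ with counts }\bm k}|w(\bm y)|\,p(\bm y)\le\prod_fL_f^{k_f}.
\end{equation}
The all-zero $\bm y$ contributes $1$ to $R_M$. Therefore,
\[
|R_M-1|\le\sum_{\bm k\ne\bm0}\prod_fL_f^{k_f}\le\sum_{j\ge1}\Bigl(\sum_fL_f\Bigr)^{j}=\frac{s}{1-s}<1.
\]
This bound does not depend on $M$, so $R_M^{1/M}\to1$, which is~\eqref{eq:limit}.

Finally, if $\bm\mu$ attains $\ZS^*(\N)$, then dividing~\eqref{eq:HV} by $\prod_f\Lf(\bm0)=\ZS^*(\N)$ gives $1+s\le\prod_f(1+L_f)<3/2$.
\end{proof}

\subsection{Discussion of the Condition in Theorem~\ref{thm:main}}

Both~\eqref{eq:HV} and the condition $s<1/2$ force the average loop weight to shrink as the graph grows. The estimate~\eqref{eq:key}, however, needs no condition on the $L_f$, and its right-hand side is summable as soon as every $L_f<1$. This leads to the following extension.

\begin{proposition}\label{prop:local}
In Theorem~\ref{thm:main}, replace the condition $s<1/2$ by $\max_fL_f<1$. Then $R_M$ converges to a positive real number, and~\eqref{eq:limit} holds.
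\end{proposition}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

For instance, the three-node cycle with parameter $\epsilon$ in~\cite[Section~VII-B]{HV} has $L_f=2|\epsilon|$. Condition~\eqref{eq:HV} covers $|\epsilon|$ up to about $0.072$, whereas Proposition~\ref{prop:local} covers $|\epsilon|<1/2$.

\section{Conclusion and Open Problems}\label{sec:end}

After the LCT, the theorem of Huang and Vontobel reduces to the single-node inequality~\eqref{eq:node} and a geometric series. Two questions remain.
\begin{itemize}
\item \textbf{Arbitrary DE-NFGs.} It is conjectured in~\cite{HV} that $\limsup_{M\to\infty}\ZM(\N)=\ZS^*(\N)$ without any condition on the loop weights. Our estimate takes absolute values and does not decide this.
\item \textbf{The choice of the LCT.} The $L_f$ depend on the matrices in~\eqref{eq:lct}, while $R_M$ does not. It would be useful to characterize the fixed points for which some choice gives $\max_fL_f<1$.
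\end{itemize}

\appendices

\section{Details of the LCT}\label{app:lct}

We confirm that the explicit matrices of~\cite[Section~V]{HV} satisfy~\eqref{eq:lct}. For $e=(f_i,f_j)$, separate the entry at $0$ by writing $\mu_{e,f_i}=(a_0,\bm a)$ and $\mu_{e,f_j}=(b_0,\bm b)$. Put $t\defeq\bm a^{\T}\bm b=Z_e-a_0b_0$. The matrices are
\[
A_{e,f_i}=\zeta_i\begin{pmatrix}a_0&-\chi_i\bm b^{\T}\\ \bm a&\chi_i(\delta_iI+\epsilon_i\bm a\bm b^{\T})\end{pmatrix},\qquad
A_{e,f_j}=\zeta_j\begin{pmatrix}b_0&-\chi_j\bm a^{\T}\\ \bm b&\chi_j(\delta_jI+\epsilon_j\bm b\bm a^{\T})\end{pmatrix}.
\]
Their parameters are chosen with $\zeta_i,\zeta_j>0$ and
\[
\zeta_i\zeta_j=Z_e^{-1},\quad\chi_i\chi_j=1,\quad\delta_i\delta_j=Z_e,\quad\delta_i+t\epsilon_i=b_0,\quad\delta_j+t\epsilon_j=a_0,
\]
and, if $t=0$, also with $1+\delta_i\epsilon_j+\delta_j\epsilon_i=0$. The columns indexed by $0$ are as required. With $\gamma\defeq1+\delta_i\epsilon_j+\delta_j\epsilon_i+t\epsilon_i\epsilon_j$, block multiplication gives
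\[
Z_e\,A_{e,f_i}A_{e,f_j}^{\T}=\begin{pmatrix}Z_e&(a_0-\delta_j-t\epsilon_j)\bm b^{\T}\\(b_0-\delta_i-t\epsilon_i)\bm a&Z_eI+\gamma\,\bm a\bm b^{\T}\end{pmatrix}.
\]
The off-diagonal blocks vanish. If $t=0$, then $\gamma=0$ by the choice of the parameters. Otherwise $\gamma=0$ follows from $t\gamma=t+a_0b_0-\delta_i\delta_j=0$.

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $c_M(\bm k)$ be the sum of $w(\bm y)p(\bm y)$ over all $\bm y$ with counts $\bm k$, so that $R_M=\sum_{\bm k}c_M(\bm k)$. We first find the limit of $c_M(\bm k)$ for fixed $\bm k$. Put $K\defeq\sum_fk_f$ and $(M)_n\defeq M(M-1)\cdots(M-n+1)$.

A \emph{pattern} $H$ on $[K]$ consists of the following data.
\begin{itemize}
\item For each $v\in[K]$, a node $\phi(v)\in\mathcal F$ and a local configuration $\bm z_v\in\tX_{\partial\phi(v)}$ of Hamming weight at least two.
\item For each $e=(f_i,f_j)$, a bijection from $\{v:\phi(v)=f_i,\ z_{v,e}\ne0\}$ to $\{v:\phi(v)=f_j,\ z_{v,e}\ne0\}$ that preserves the symbol $z_{v,e}$. Let $n_e$ be the size of these sets.
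\end{itemize}
The matched pairs form a multigraph on $[K]$ with all degrees at least two. The weight of the pattern is $w(H)\defeq\prod_f\prod_{v\in\phi^{-1}(f)}\Lf(\bm z_v)/\Lf(\bm0)$.

Let $M\ge K$. A configuration of nonzero weight on a cover, with its $K$ nonzero nodes numbered in one of the $K!$ possible ways, is the same as a pattern of nonzero weight embedded in that cover. The vertices of a pattern can be placed in $\prod_f(M)_{k_f}$ ways. For each placement, the random cover contains the required edges with probability $\prod_e1/(M)_{n_e}$. Hence
\[
c_M(\bm k)=\frac1{K!}\sum_Hw(H)\,\frac{\prod_f(M)_{k_f}}{\prod_e(M)_{n_e}},
\]
where the finite sum is over the patterns with $|\phi^{-1}(f)|=k_f$ for all $f$. The last fraction is asymptotic to $M^{K-\sum_en_e}$. It tends to $1$ if $H$ is $2$-regular and to $0$ otherwise.

Since $\max_fL_f<1$, the bound~\eqref{eq:key} is summable over $\bm k$. Dominated convergence gives
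\[
\lim_{M\to\infty}R_M=\sum_{K\ge0}\frac{\alpha_K}{K!},\qquad
\alpha_K\defeq\sum_{2\text{-regular }H\text{ on }[K]}w(H).
\]
The same argument with $|w|$ in place of $w$ shows that this double sum converges absolutely. Let $\beta_K$ be the part of $\alpha_K$ that comes from connected patterns. Then $\sum_{K\ge1}|\beta_K|/K!<\infty$ as well.

Weights multiply over connected components. Thus $\alpha_K=\sum_\pi\prod_{B\in\pi}\beta_{|B|}$, where $\pi$ runs over the set partitions of $[K]$ and $\alpha_0=1$. For sequences related in this way, the exponential formula~\cite[Corollary~5.1.6]{Stanley} states that
\[
\sum_{K\ge0}\alpha_K\frac{u^K}{K!}=\exp\Biggl(\sum_{K\ge1}\beta_K\frac{u^K}{K!}\Biggr)
\]
as formal power series. By absolute convergence, the identity holds at $u=1$. The limit of $R_M$ is therefore nonzero, and it is positive because $R_M\ge0$. Hence $R_M^{1/M}\to1$, which is~\eqref{eq:limit}. \hfill$\square$

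\end{document}
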